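# Data-Driven Preferences Under Ambiguity: A Statistical Representation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust criterion can be read as a preference over loss functions that depends on the data but not on the menu of available decisions. We determine the best statistical performance that such a preference can attain under each of the standard axiom systems of decision theory under ambiguity. The setting has finitely many outcomes and actions, an infinite feature space, and a class of problems specified through the joint law of an outcome and two actions. For every convex class we compute the optimal error exponent exactly, for menus of any exponential size, and show that empirical risk minimization with a surrogate loss attains it. The axioms only constrain the shape of the surrogate: monotonicity makes it increasing, ambiguity aversion makes it convex, and independence makes it linear. No ambiguity set, prior or trimming scheme does better. For general transitive preferences we also prove a strong converse, a finite-sample version, and an exact formula for nonconvex classes. Transitivity itself can cost an arbitrarily large factor in the exponent.

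## 1 Introduction

Most learning methods use a sample $\xi^n=(\xi_1,\dots,\xi_n)$ to give each decision $\theta$ a score, and then pick the decision with the lowest score. Empirical risk minimization (ERM) averages the losses $h(\theta,\xi_i)$. Distributionally robust optimization (DRO) takes a worst case over a set of distributions. Bariletto, Nguyen and Ho (2025), henceforth BNH, observe that these scores are data-driven versions of models from decision theory under ambiguity: expected utility, max-min and variational preferences. Following Bariletto and Ho (2024), they add the smooth criterion

$$
V_{\xi^n}(\theta)=\int\phi\big(\mathbb E_{\xi\sim p}\,h(\theta,\xi)\big)\,Q_{\xi^n}(\mathrm dp),\tag{1}
$$

where $\phi$ is increasing and convex and $Q_{\xi^n}$ is a Dirichlet or hierarchical Dirichlet process posterior. They also give a trimmed version for contaminated data, and argue that decision theory is a natural source of further methods.

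This program leaves a basic question open. The axioms admit a vast range of preferences, each of which may depend on the data in an arbitrary way. Which of them learns best, and what does each axiom cost? We answer in three parts.

1. For five nested axiom systems we find the exact optimal error exponent over a convex class of problems. In each system it is attained by a rule that is additive over observations (Theorem 1).
2. For transitive preferences the conclusion extends beyond small error probabilities and beyond asymptotics. Surrogate ERM learns from the largest menus that any such preference can handle (Theorem 2), and it inherits their high-confidence guarantees at the same sample size (Theorem 3).
3. Every step of the hierarchy can be strict (Section 5). Nonadditive criteria can improve the exponent only over nonconvex classes, for which we give the exact answer for pairs of acts (Theorem 5).

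**Related Literature.** Van Parys, Mohajerin Esfahani and Kuhn (2021) show, on a finite sample space, that relative-entropy DRO is the least conservative risk *estimate* with a prescribed exponential rate of disappointment. We ask the corresponding question about the *decision*. Negative results on DRO as a decision method cover particular families, such as divergence balls with the 0–1 loss (Hu et al., 2018) or smooth finite-dimensional problems (Lam, 2021). Maurer and Pontil (2009) and Duchi and Namkoong (2019) exhibit gains over plain ERM. Lower bounds for robust scores are likewise tied to a family, such as residual-admissible estimators (Yohai and Zamar, 1993) or Huber's loss (Fan, Gu and Zhou, 2024). The best rates in robust learning come from pairwise comparisons (Audibert and Catoni, 2011; Lugosi and Mendelson, 2020; Li and Neykov, 2026); see also Mathieu and Minsker (2021).

In decision theory, Gilboa and Schmeidler (2003) derive additivity over observations from an axiom on combining samples. Here additivity follows from performance. Denti and Pomatto (2026) give behavioral foundations for criteria such as (1).

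Several ingredients are classical. For two acts and no transitivity, Theorem 1 is a form of the optimality of additive tests between convex hypotheses (Huber and Strassen, 1973; Birgé, 1983; Goldenshluger, Juditsky and Nemirovski, 2015). Our exponent has the shape of a random-coding exponent (Csiszár and Körner, 2011), and additive decoding metrics are studied by Csiszár and Narayan (1995) and Abbe and Zheng (2010). Theorem 2 uses the blowing-up method of Ahlswede, Gács and Körner (1976). To our knowledge, the lower bounds for all preferences obeying given axioms, and the resulting correspondence between axioms and surrogates, are new.

Section 2 sets up the model and Section 3 states the main theorem. Section 4 treats fixed confidence and fixed sample size, Section 5 prices the axioms, and Section 6 drops convexity. Section 7 concludes. Proofs are in Appendix A.

## 2 The Axiomatic Approach to Data-Driven Choice

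### 2.1 Acts and Preferences

An observation is $\xi=(x,y)$, with feature $x\in\mathbb N$ and outcome $y$ in a finite set $\mathcal Y$. An *action* is a vector $a\in\mathbb R^{\mathcal Y}$ listing the loss at each outcome. An *act* is a map $f:\mathbb N\to\mathbb R^{\mathcal Y}$ with finite range. A decision $\theta$ corresponds to the act $f(x)=(h(\theta,(x,y)))_{y\in\mathcal Y}$. When $\mathcal Y$ is a singleton, an act is simply a loss function on the sample space. Acts are mixed pointwise.

A *data-driven preference* assigns to every sample an asymmetric relation $\succ$ on acts. We write $f\succeq g$ when $g\succ f$ fails. The preference may use independent randomization, may inspect an act away from the sample, and may be tuned to the sample size, the menu size and the class of problems. It may not depend on which other acts are available.

We use the following axioms, numbered as in BNH. Each is required to hold at every sample.

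- **(A1) Weak order.** $\succeq$ is transitive.
- **(A2) Monotonicity.** If $f\le g$ pointwise, then $f\succeq g$.
- **(A3) Independence.** If $f\succ g$ and $t\in(0,1)$, then $tf+(1-t)k\succ tg+(1-t)k$ for every act $k$.
- **(A6) Ambiguity aversion**, in its usual convexity form. The sets $\{f:f\succeq g\}$ are convex.

They define five nested systems:

- $\mathsf{PW}$ (pairwise) imposes no axiom.
- $\mathsf{WO}$ (weak order) imposes (A1). It contains every method that minimizes a score of the act.
- $\mathsf{MO}$ (monotone) adds (A2). It contains the trimmed criterion of BNH.
- $\mathsf{AA}$ (ambiguity-averse) adds (A6). It contains ambiguity-set DRO, penalized DRO and criterion (1).
- $\mathsf{AN}$ (ambiguity-neutral) consists of (A1)–(A3). It contains ERM regularized by a Dirichlet prior.

### 2.2 Problems and Profiles

Fix a finite set $\mathcal A\subset\mathbb Q^{\mathcal Y}$ with at least two elements. The acts to be compared take values in $\mathcal A$. Put $\mathcal Z=\mathcal Y\times\mathcal A^2$ and $K=|\mathcal Z|$. Given a data law $p$ and acts $f,f'$, their *profile* is the law of $(y,f(x),f'(x))$ under $p$. For a law $\rho$ of $(y,a,a')\in\mathcal Z$, let $\rho_{ya}$ and $\rho_{ya'}$ denote its marginals.

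A *class* is a nonempty set $\Pi$ of profiles in which $f$ ought to be chosen over $f'$. The basic example requires an excess risk of at least $\gamma$:

$$
\Pi_\gamma=\{\pi:\mathbb E_\pi[a'_y-a_y]\ge\gamma\}.
$$

This class is convex and compact. It remains so under linear side conditions, such as moment bounds or a Bernstein condition, and after enlargement by Huber contamination.

A *problem with $M$ rivals* is a tuple $(p,f,f_1,\dots,f_M)$ in which every pair $(f,f_m)$ has its profile in $\Pi$. The worst-case error of a preference is

$$
e_n(M)=\sup\ p^{\otimes n}\{f_m\succeq f\text{ for some }m\le M\},
$$

the supremum being over all such problems. Outside this event no rival is selected, whatever else is on the menu.

## 3 A Statistical Representation Theorem

A kernel $\kappa$ defines the *additive rule*

$$
f\succ f'\iff\sum_{i=1}^n\kappa\big(y_i,f(x_i),f'(x_i)\big)>0 .
$$

Let $\mathcal K_{\mathsf{PW}}$ be the cone of kernels that are skew-symmetric in the two actions, as in Fishburn (1982). For the other systems take $\kappa(y,a,a')=\ell(y,a')-\ell(y,a)$, with $\ell$ as in the table below. The rule is then ERM with the *surrogate loss* $\ell$. For each system $\mathsf X$, the kernels in $\mathcal K_{\mathsf X}$ give rules in $\mathsf X$. Define the polar set

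$$
\mathcal S_{\mathsf X}=\{\rho:\mathbb E_\rho\kappa\le0\text{ for all }\kappa\in\mathcal K_{\mathsf X}\}.
$$

| System | Shape of $\ell(y,\cdot)$ | $\rho\in\mathcal S_{\mathsf X}$ if and only if, given each $y$, |
|---|---|---|
| $\mathsf{PW}$ | (skew-symmetric kernel) | $(a,a')$ is exchangeable |
| $\mathsf{WO}$ | arbitrary | $a'$ and $a$ have the same law |
| $\mathsf{MO}$ | nondecreasing | their laws can be coupled with $a'\le a$ |
| $\mathsf{AA}$ | nondecreasing, convex | their laws can be coupled with $a'\le\mathbb E[a\mid a']$ |
| $\mathsf{AN}$ | nondecreasing, linear | $\mathbb E a'\le\mathbb E a$ |

The $\mathsf{MO}$ and $\mathsf{AA}$ rows are Strassen's (1965) characterizations of the stochastic and increasing convex orders; see also Müller and Stoyan (2002). For $R\ge0$ set

$$
\Phi_R(\rho,\pi)=\max\big\{\mathrm{KL}(\rho_{ya}\Vert\pi_{ya}),\ \mathrm{KL}(\rho\Vert\pi)-R\big\},
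\qquad
E_{\mathsf X}(R)=\min_{\pi\in\Pi,\ \rho\in\mathcal S_{\mathsf X}}\Phi_R(\rho,\pi).
$$

For convex $\Pi$ this is a finite-dimensional convex program. Note that $\Phi_0(\rho,\pi)=\mathrm{KL}(\rho\Vert\pi)$.

**Theorem 1.** *Let $\Pi$ be convex and compact, let $\mathsf X$ be any of the five systems, and let $M_n=\lfloor e^{nR}\rfloor$ with $R\ge0$.*

*(i) Every data-driven preference in $\mathsf X$ satisfies*
$$
\liminf_{n\to\infty}\frac1n\log e_n(M_n)\ge-E_{\mathsf X}(R).
$$

*(ii) For every $\lambda<E_{\mathsf X}(R)$, there is a kernel in $\mathcal K_{\mathsf X}$ whose additive rule satisfies, for all $n$,*
$$
e_n(M_n)\le2(n+1)^Ke^{-n\lambda}.
$$

Classical representation theorems describe all preferences that obey given axioms. Theorem 1 identifies a much smaller family that already contains the statistically best ones. The surrogate in (ii) does not depend on the sample size or on the data, whereas the preferences in (i) may use any ambiguity set, prior or data-dependent tuning.

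The idea behind (i) is that each axiom ties different comparisons together. When the empirical profile lies in $\mathcal S_{\mathsf X}$, one can construct a bounded number of problems that produce the same data and on which a preference in $\mathsf X$ cannot be right simultaneously. For weak orders, these problems form a cycle.

**Remark.** Let $\mathcal Y$ be a singleton. The optimal ambiguity-averse criteria are then

$$
\frac1n\sum_{i=1}^n\phi\big(h(\theta,\xi_i)\big),\qquad\phi\text{ nondecreasing and convex}.
$$

This is (1) with $Q_{\xi^n}$ uniform on the point masses $\delta_{\xi_i}$. That belief is the limit of a Dirichlet process centered at the empirical distribution as its concentration tends to zero (Denti and Pomatto, 2026, Proposition 2). So the smooth model contains exponent-optimal ambiguity-averse methods, and attaining the optimum requires only the curvature of $\phi$.

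## 4 Performance Guarantees at Fixed Confidence and Fixed Sample Size

Error exponents describe rare events. Our next result concerns the constant-confidence question of how large a menu a transitive method can learn from. Define

$$
C=\min\{\mathrm{KL}(\rho\Vert\pi):\ \pi\in\Pi,\ \rho\in\mathcal S_{\mathsf{WO}},\ \rho_{ya}=\pi_{ya}\}.
$$

**Theorem 2.** *Let $\Pi$ be convex and compact, and suppose that it contains a profile of full support. Let $M_n=\lfloor e^{nR}\rfloor$. If $R<C$, then $e_n(M_n)\to0$ for ERM with some surrogate loss. If $R>C$, then $e_n(M_n)\to1$ for every preference in $\mathsf{WO}$.*

We now fix the sample size. Let $\pi^\circ$ be the law obtained from $\pi$ by replacing $a'$ with $a$ with probability $1/2$, and let $\Pi^\circ=\{\pi^\circ:\pi\in\Pi\}$. This operation halves the excess risk, so $\Pi_\gamma^\circ\subset\Pi_{\gamma/2}$.

**Theorem 3.** *Let $\Pi$ be convex and compact, $n\ge1$ and $\varepsilon\in(0,1)$. Suppose that some preference in $\mathsf{WO}$ has $e_n(1)\le\delta$ on $\Pi^\circ$, where*

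$$
\log\frac1\delta\ \ge\ 6\,\log(2|\mathcal A|)\,\log\frac{2nK}{\varepsilon}.
$$

*Then ERM with some surrogate loss has $e_n(1)\le\varepsilon$ on $\Pi$, at the same sample size.*

The alphabets enter only through logarithms. The theorem therefore allows the excess risk to shrink with $n$, and allows continuous outcomes and actions to be discretized at a polynomially fine scale.

## 5 The Price of Each Axiom

Since the sets $\mathcal S_{\mathsf X}$ are nested,

$$
E_{\mathsf{PW}}\ge E_{\mathsf{WO}}\ge E_{\mathsf{MO}}\ge E_{\mathsf{AA}}\ge E_{\mathsf{AN}}.
$$

We show that each inequality can be strict. In this section $\mathcal Y$ is a singleton, $R=0$, and $\mathrm{kl}$ denotes binary relative entropy.

**Ambiguity aversion can help.** Consider the type of example used by Maurer and Pontil (2009). The good act has constant loss $1/2$. The rival has loss $1$ with probability $1/2+\gamma$ and loss $0$ otherwise. Let $\Pi$ consist of this profile.

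A law $\rho\ll\pi$ lies in $\mathcal S_{\mathsf{AN}}$ exactly when $\rho(a'=1)\le1/2$. It lies in $\mathcal S_{\mathsf{AA}}$ exactly when $a'=0$ almost surely. Hence

$$
E_{\mathsf{AN}}=-\tfrac12\log(1-4\gamma^2),\qquad E_{\mathsf{AA}}=-\log(\tfrac12-\gamma).
$$

As $\gamma\to0$, the first exponent vanishes and the second does not.

**Outlier robustness can require giving it up.** Let $0<b\le\epsilon<1/2$. Suppose $(a,a')=(0,b)$ on clean data, while outliers with $(a,a')=(1,0)$ occur with probability $\epsilon$.

Since $a'\le b\le\mathbb Ea$, this profile lies in $\mathcal S_{\mathsf{AA}}$, so $E_{\mathsf{AA}}=0$. Membership of $\rho\ll\pi$ in $\mathcal S_{\mathsf{MO}}$ requires an outlier frequency of at least $1/2$, so $E_{\mathsf{MO}}=\mathrm{kl}(\frac12\Vert\epsilon)>0$. No such $\rho$ lies in $\mathcal S_{\mathsf{WO}}$, so $E_{\mathsf{WO}}=\infty$. Thus no ambiguity-averse preference is exponentially reliable here. This explains why Zhai et al. (2021) and BNH need an optimistic trimming step, which violates (A6).

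**Transitivity has a price.** The next class is the one that underlies Bernstein-type bounds for bounded losses.

**Proposition 4.** *Let $b=1/k$ for an integer $k\ge3$, let $\mathcal A=\{0,b,2b,\dots,1\}$, and let $0<\gamma<b$. Write $\Delta=a'-a$ and*

$$
\Pi=\{\pi:\ \mathbb E_\pi\Delta\ge\gamma,\ \ \mathbb E_\pi\Delta^2\le b(1+\gamma)-\gamma\}.
$$

*Then*

$$
E_{\mathsf{WO}}(0)=E_{\mathsf{AN}}(0)=\mathrm{kl}\Big(\frac b{1+b}\,\Big\Vert\,\frac{b-\gamma}{1+b}\Big).
$$

*For $\gamma=b-b^3$ and $k\to\infty$, this equals $(2+o(1))(\log k)/k$, whereas $E_{\mathsf{PW}}(0)\ge(\frac12-o(1))\log k$.*

The common value is the exponent in the inequality of Bennett (1962) and Hoeffding (1963) for plain ERM. On this class no score of any kind improves on it. An intransitive comparison improves on it by a factor of order $k$.

## 6 Beyond Convex Classes

Let $\Pi$ now be arbitrary. Call $(\rho_0,\pi_0),\dots,(\rho_{L-1},\pi_{L-1})$ a *loop* if every $\pi_j\in\Pi$ and

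$$
(\rho_j)_{ya'}=(\rho_{j+1})_{ya}\quad\text{for all }j\text{ modulo }L.
$$

Define $E^*=\inf\max_j\mathrm{KL}(\rho_j\Vert\pi_j)$, where the infimum is over loops of all lengths $L\ge1$.

**Theorem 5.** *Every preference in $\mathsf{WO}$ has $\liminf_n\frac1n\log e_n(1)\ge-E^*$. For every $\lambda<E^*$, some preference in $\mathsf{WO}$ has $e_n(1)\le(n+1)^Ke^{-n\lambda}$ and ranks each act by the empirical law of $(y_i,f(x_i))_{i\le n}$ alone.*

Even without convexity, then, nothing is gained by inspecting an act away from the sample. Nonlinearity in the empirical law can matter, however.

For example, let $\mathcal Y$ be a singleton. Let $\Pi$ consist of the uniform law on $\{(0,1),(0,0)\}$ and the uniform law on $\{(1,0),(2,2)\}$. Every surrogate ERM errs with probability one under one of them, according to the sign of $\ell(1)-\ell(0)$. Now score an act by its number of sample losses equal to $1$, reversing the sign if some sample loss equals $2$. This rule has error at most $2^{1-n}$.

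Together, Theorems 1 and 5 locate the statistical role of nonadditive criteria. They can adapt across several convex classes, but cannot improve the exponent within one.

## 7 Conclusion

Over a convex class of problems, the search for the best data-driven preference reduces to the choice of a surrogate loss. The axioms determine which surrogates are allowed, and a convex program gives the resulting performance. To do better than the best surrogate, one must give up transitivity or let the ranking depend on the menu.

The results have limits. Outcomes and actions are finite, although Theorem 3 depends only logarithmically on their number. Classes are specified by profiles, so the lower bounds do not apply when the acts have additional structure in $x$, such as smoothness or linearity, which a criterion could exploit. Theorems 2, 3 and 5 concern weak orders only. We do not know whether Theorem 3 has a counterpart for ambiguity-averse preferences.

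## Appendix A. Technical Proofs

### A.1 Auxiliary Results

We use two standard bounds for the empirical law $\hat\rho$ of $n$ draws from a law $\pi$ on at most $K$ points. The method of types (Csiszár and Körner, 2011) gives

$$
\mathbb P\{\mathrm{KL}(\hat\rho\Vert\pi)>\lambda\}\le(n+1)^Ke^{-n\lambda}.\tag{2}
$$

For a closed convex set $\mathcal C$ of laws, Csiszár (1984) gives

$$
\mathbb P\{\hat\rho\in\mathcal C\}\le\exp\Big(-n\inf_{\rho\in\mathcal C}\mathrm{KL}(\rho\Vert\pi)\Big).\tag{3}
$$

**Lemma 6.** *If a compact convex set $\mathcal T$ of laws is disjoint from $\mathcal S_{\mathsf X}$, then some $\kappa\in\mathcal K_{\mathsf X}$ has $\mathbb E_\rho\kappa>0$ for all $\rho\in\mathcal T$.*

*Proof.* The open sets $\{\rho:\mathbb E_\rho\kappa>0\}$ cover $\mathcal T$, so finitely many of them do. By the minimax theorem, a convex combination of the corresponding kernels works. ∎

The lower bounds use an idealized experiment. Fix $N\ge n$, and let $(x_1,\dots,x_n)$ be a uniformly random tuple of distinct points of $[N]$. A *background* is a uniformly random $s\in\mathcal A^N$. Different backgrounds are independent of each other and of all other variables.

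For $u\in\mathcal A^n$, let $[u,s]$ be the act that equals $u_i$ at $x_i$, equals $s_x$ at the other points $x\in[N]$, and equals a fixed action beyond $N$. Preferences are evaluated at the sample $(x_i,y_i)_{i\le n}$. Any internal randomization is treated as part of the sample.

**Lemma 7.** *Let $\Gamma$ be a law of $(y,a_0,\dots,a_M)$ whose $(y,a_0,a_m)$-marginals lie in $\Pi$ for $1\le m\le M$. Draw $(y_i,u_{0i},\dots,u_{Mi})_{i\le n}$ i.i.d. from $\Gamma$, and take backgrounds $s_0,\dots,s_M$. Then*

$$
e_n(M)\ge\limsup_{N\to\infty}\ \mathbb P\big\{[u_m,s_m]\succeq[u_0,s_0]\text{ for some }1\le m\le M\big\}.
$$

*Proof.* Draw acts $f_0,\dots,f_M$ with i.i.d. uniform values on $[N]$, equal to the fixed action beyond $N$. Put $c(x)=(f_0(x),\dots,f_M(x))$ and $B=|\mathcal A|^{M+1}$. Let $N_c$ be the number of $x\in[N]$ with $c(x)=c$.

Fix $\eta>0$, and let $\mathcal G$ be the event that $1\le N_c\le(1+\eta)N/B$ for all $c$. On $\mathcal G$, define

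$$
p(x,y)=\Gamma(y,c(x))/N_{c(x)},\qquad x\in[N].
$$

This is a problem whose profiles are exactly the required marginals of $\Gamma$. Draw a sample from $p$.

Consider a configuration of acts in $\mathcal G$, distinct features and outcomes. In this experiment its probability is at least

$$
B^{-N}\prod_{i=1}^n\frac{B\,\Gamma(y_i,c(x_i))}{(1+\eta)N}.
$$

In the idealized experiment its probability is

$$
\frac{B^{-(N-n)}}{N(N-1)\cdots(N-n+1)}\prod_{i=1}^n\Gamma(y_i,c(x_i)).
$$

The first display is $(1+\eta)^{-n}(1-o(1))$ times the second as $N\to\infty$, uniformly over configurations. By the law of large numbers, $\mathcal G$ has idealized probability tending to one. Since $e_n(M)$ bounds the error of each problem constructed, the claim follows on letting $N\to\infty$ and then $\eta\to0$. ∎

**Lemma 8.** *Let $\rho\in\mathcal S_{\mathsf X}$ have rational probabilities. There is $c(\rho)>0$ with the following property. If $(y_i,u_i,u_i')_{i\le n}$ are i.i.d. from $\rho$ and $s,s'$ are backgrounds, then*

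$$
\mathbb P\{[u',s']\succeq[u,s]\}\ge c(\rho)
$$

*for all $n$, all $N$, and all preferences in $\mathsf X$.*

*Proof.* Write $\rho$ as the law of $(Y(v),w(v),w'(v))$, with $v$ uniform on a finite set $V$. Let $G$ be the group of permutations of $V$ that preserve $Y$. The table in Section 3 gives the following relations.

- $\mathsf{PW}$: some $\sigma\in G$ has $w'=w\circ\sigma$ and $w=w'\circ\sigma$.
- $\mathsf{WO}$: some $\sigma\in G$ has $w'=w\circ\sigma$.
- $\mathsf{MO}$: some $\sigma\in G$ has $w'\le w\circ\sigma$.
- $\mathsf{AA}$: $w'\le\sum_{\sigma\in G}\lambda_\sigma\,w\circ\sigma$ for some probability vector $(\lambda_\sigma)$.
- $\mathsf{AN}$: $\sum_{\sigma\in G}w'\circ\sigma\le\sum_{\sigma\in G}w\circ\sigma$.

For $\mathsf{MO}$ and $\mathsf{AA}$, lift the coupling from the table to a doubly stochastic matrix on each level set of $Y$, by spreading mass uniformly over points with equal values. Then apply Birkhoff's theorem. In the case $\mathsf{MO}$, any permutation in the resulting decomposition works.

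Draw $v_1,\dots,v_n$ i.i.d. uniformly from $V$, put $y_i=Y(v_i)$, and take backgrounds $s_0,s_1$. For $\tau\in G$ and $e\in\{0,1\}$ define

$$
f_{\tau,e}=\big[(w(\tau v_i))_i,\ s_e\big],\qquad f'_{\tau,e}=\big[(w'(\tau v_i))_i,\ s_{1-e}\big].
$$

The sample is the same for all $(\tau,e)$. For each $(\tau,e)$, the sample and the pair $(f_{\tau,e},f'_{\tau,e})$ have the joint law in the statement. It therefore suffices to show that $f'_{\tau,e}\succeq f_{\tau,e}$ always holds for at least one index. The lemma then follows with $c(\rho)=1/(2|G|)$.

For $\mathsf{PW}$, the pair with index $(\sigma\tau,1-e)$ is the pair with index $(\tau,e)$ reversed. Asymmetry gives the claim.

For $\mathsf{WO}$, $\mathsf{MO}$ and $\mathsf{AA}$, choose $(\tau,e)$ so that $f_{\tau,e}$ is least preferred among the finitely many acts $f_{\cdot,\cdot}$. In the three cases we have, pointwise on all of $\mathbb N$,

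$$
f'_{\tau,e}=f_{\sigma\tau,1-e},\qquad f'_{\tau,e}\le f_{\sigma\tau,1-e},\qquad f'_{\tau,e}\le\sum_\sigma\lambda_\sigma f_{\sigma\tau,1-e},
$$

respectively. Each right-hand side is weakly preferred to $f_{\tau,e}$, using (A6) in the last case. Hence $f'_{\tau,e}\succeq f_{\tau,e}$, using (A2) and (A1) in the last two cases.

For $\mathsf{AN}$, suppose that $f_{\tau,e}\succ f'_{\tau,e}$ for all indices. Repeated use of (A3) and (A1) shows that the average of the $f_{\tau,e}$ is strictly preferred to the average of the $f'_{\tau,e}$. The second average is pointwise at most the first, which contradicts (A2). ∎

**Lemma 9.** *Let $L\ge2$, and let $(Y,W_0,\dots,W_{L-1})$ be random with $(Y,W_j,W_{j+1})\sim\rho_j\ll\pi_j\in\Pi$ for all $j$ modulo $L$. Then every preference in $\mathsf{WO}$ satisfies, for all $t$,*

$$
e_n(1)\ge e^{-t}\Big(\frac1L-\max_j\rho_j^{\otimes n}\Big\{\sum_{i=1}^n\log\frac{\rho_j(z_i)}{\pi_j(z_i)}>t\Big\}\Big).
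$$

*Proof.* Draw $n$ independent copies of the random vector. They give outcomes $y_i$ and vectors $u_0,\dots,u_{L-1}\in\mathcal A^n$. Take $L$ backgrounds.

By transitivity, the strict preferences $[u_j,s_j]\succ[u_{j+1},s_{j+1}]$ cannot all hold. So one of them fails with probability at least $1/L$, and the same index $j$ works for infinitely many $N$. Intersect this failure event with the event that the log-likelihood ratio is at most $t$. Change measure from $\rho_j$ to $\pi_j$, and apply Lemma 7 with $\Gamma=\pi_j$. ∎

We also use the cycle decomposition of circulations. Every $\rho\in\mathcal S_{\mathsf{WO}}$ is a mixture of laws under which $y$ is fixed and $(a,a')$ is a uniform edge of a simple directed cycle in $\mathcal A$. Cycles of length one are allowed.

### A.2 Proofs of the Main Results

**Proof of Theorem 1.** *Part (ii).* The function $\Phi_R$ is jointly convex and lower semicontinuous. Hence

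$$
\mathcal T=\{\rho:\Phi_R(\rho,\pi)\le\lambda\text{ for some }\pi\in\Pi\}
$$

is compact and convex. It is disjoint from $\mathcal S_{\mathsf X}$, so Lemma 6 provides a kernel $\kappa$.

Consider a problem with profiles $\pi_m$ and empirical profiles $\hat\rho_m$. If $f_m\succeq f$, then $\hat\rho_m\notin\mathcal T$. Consequently either

$$
\mathrm{KL}\big((\hat\rho_m)_{ya}\Vert(\pi_m)_{ya}\big)>\lambda\qquad\text{or}\qquad\mathrm{KL}(\hat\rho_m\Vert\pi_m)>\lambda+R.
$$

The first event involves only $f$ and is the same for all $m$. By (2), the error is at most $(n+1)^K\big(e^{-n\lambda}+M_ne^{-n(\lambda+R)}\big)$, which proves (ii).

*Part (i).* Assume $E_{\mathsf X}(R)<\infty$, and let $\pi$ be a minimizing profile. The conditions in the table are linear in $\rho$ and the coupling, with rational coefficients. So $\{\rho\in\mathcal S_{\mathsf X}:\rho\ll\pi\}$ is a rational polytope. Its rational points are dense in it, and $\Phi_R(\cdot,\pi)$ is continuous on it. It therefore suffices to prove the bound with $\Phi_R(\rho,\pi)$ in place of $E_{\mathsf X}(R)$, for a rational $\rho$ in this polytope.

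Put $D_1=\mathrm{KL}(\rho_{ya}\Vert\pi_{ya})$ and $D_2=\mathrm{KL}(\rho\Vert\pi)-D_1$, and let $c=c(\rho)$. In the experiment of Lemma 8, define

$$
T_1=\sum_i\log\frac{\rho(y_i,u_i)}{\pi(y_i,u_i)},\qquad T_2=\sum_i\log\frac{\rho(u_i'\mid y_i,u_i)}{\pi(u_i'\mid y_i,u_i)}.
$$

Fix $\eta>0$, and let $\zeta$ denote the sample together with $(u,s)$. Define

$$
r(\zeta)=\mathbb P_\rho\big\{[u',s']\succeq[u,s],\ T_1\le n(D_1+\eta),\ T_2\le n(D_2+\eta)\ \big|\ \zeta\big\}.
$$

Lemma 8 and the law of large numbers give $\mathbb E_\rho r\ge c/2$ for all large $n$, uniformly in $N$.

Now let $\Gamma$ draw $(y,a_0)$ from $\pi_{ya}$, and draw $a_1,\dots,a_{M_n}$ conditionally i.i.d. from $\pi(\cdot\mid y,a_0)$. Given $\zeta$, the rivals in Lemma 7 are independent. Each is weakly preferred to $[u,s]$ with probability at least $e^{-n(D_2+\eta)}r(\zeta)$. Since $1-(1-q)^M\ge\frac12\min\{1,Mq\}$, the conditional error is at least

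$$
\tfrac12\,r(\zeta)\min\{1,M_ne^{-n(D_2+\eta)}\}.
$$

Moreover, $r(\zeta)>0$ only if $T_1\le n(D_1+\eta)$. Changing the law of $\zeta$ from $\rho$ to $\pi$ and applying Lemma 7 gives

$$
e_n(M_n)\ge\frac c4\,e^{-n(D_1+\eta)}\min\{1,M_ne^{-n(D_2+\eta)}\}.
$$

As $\eta\to0$, the exponent on the right tends to $D_1+(D_2-R)_+=\Phi_R(\rho,\pi)$. ∎

**Proof of Theorem 2.** The minimum defining $E_{\mathsf{WO}}(R)$ is attained, and it is zero exactly when $R\ge C$. The first claim follows from Theorem 1(ii).

Let $R>C$, and let $\bar\pi\in\Pi$ have full support. Let $\bar\rho$ be the law of $(y,a,a)$ under $\bar\pi$. Mix a minimizing pair for $C$ with a small multiple of $(\bar\rho,\bar\pi)$. This gives $\rho\in\mathcal S_{\mathsf{WO}}$ and a full-support $\pi\in\Pi$ such that

$$
\rho_{ya}=\pi_{ya},\qquad D:=\mathrm{KL}(\rho\Vert\pi)<R.
$$

Use $\Gamma$, $\zeta$ and $T_2$ as in the preceding proof. The law of $\zeta$ is now the same under $\rho$ and $\pi$. Fix $0<\eta<\min\{1/5,R-D\}$.

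Condition on the sample. Then $u$ has a product law $\mu$. Under $\rho$, the vector $u'$ also has law $\mu$, because $\rho\in\mathcal S_{\mathsf{WO}}$. Choose an act $g$, depending on the sample, with

$$
\mathbb P\{[u,s]\succeq g\}\ge\eta>\mathbb P\{[u,s]\succ g\}.
$$

The set $\mathcal B=\{u:\mathbb P_s([u,s]\succeq g)\ge\eta/2\}$ has $\mu(\mathcal B)\ge\eta/2$.

Let $k=\lceil n^{2/3}\rceil$. By the bounded differences inequality (McDiarmid, 1989), the Hamming distance to $\mathcal B$ satisfies, for large $n$,

$$
\mu\{d(\cdot,\mathcal B)>k\}\le\exp\Big(-\frac2n\Big(k-\sqrt{\tfrac n2\log\tfrac2\eta}\Big)^2\Big)\le\eta .
$$

Let $\mathcal H$ be the set of $u'$ with $d(u',\mathcal B)\le k$ and $T_2\le n(D+\eta)$. Removing the conditioning, we have $\mathbb P_\rho(u'\in\mathcal H)\ge1-2\eta$ for large $n$. So with probability at least $1-4\eta$ over $\zeta$, we have $\mathbb P_\rho(u'\in\mathcal H\mid\zeta)\ge1/2$. For such $\zeta$,

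$$
\mathbb P_\pi(u'\in\mathcal H\mid\zeta)\ge\tfrac12e^{-n(D+\eta)}.
$$

Map each point of $\mathcal H$ to a nearest point of $\mathcal B$. This map is at most $(1+n|\mathcal A|)^k$-to-one. It multiplies conditional $\pi$-probabilities by at least $\vartheta^k$, where $\vartheta=\min\pi(a'\mid y,a)>0$. Therefore, for these $\zeta$, each rival is weakly preferred to $g$ with conditional probability at least

$$
\frac\eta4\Big(\frac{\vartheta}{1+n|\mathcal A|}\Big)^ke^{-n(D+\eta)}=e^{-n(D+\eta)-o(n)}.
$$

Since $R>D+\eta$, at least one of the $M_n$ rivals is weakly preferred to $g$ with conditional probability tending to one. Also $g\succeq[u,s]$ with probability at least $1-\eta$. All bounds are uniform in $N$, so transitivity and Lemma 7 give $\liminf_ne_n(M_n)\ge1-5\eta$. Let $\eta\to0$. ∎

**Proof of Theorem 3.** Call $z\in\mathcal Z$ *heavy* if $\max_{\pi\in\Pi}\pi(z)>\varepsilon/(2nK)$. In any problem from $\Pi$, all $n$ observed triples are heavy with probability at least $1-\varepsilon/2$.

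Put $\lambda=n^{-1}\log(2/\varepsilon)$. Let $\mathcal T$ be the set of laws $\rho$ supported on heavy triples such that $\mathrm{KL}(\rho\Vert\pi)\le\lambda$ for some $\pi\in\Pi$. This set is compact and convex.

Suppose first that $\mathcal T$ is disjoint from $\mathcal S_{\mathsf{WO}}$, and take $\kappa$ from Lemma 6. Apply (3) to the set of laws supported on heavy triples with $\mathbb E_\rho\kappa\le0$. The error on $\Pi$ is at most $\varepsilon/2+e^{-n\lambda}=\varepsilon$, as required.

It remains to rule out the existence of $\rho\in\mathcal T\cap\mathcal S_{\mathsf{WO}}$. Suppose there is one, with associated profile $\pi$.

*Step 1: bounding the likelihood ratio.* For each $z$, pick a profile in $\Pi$ that maximizes the mass of $z$, and let $\bar\pi$ be the average of these $K$ profiles. Set

$$
\pi_1=\Big(1-\frac1{2n}\Big)\pi+\frac1{2n}\bar\pi\in\Pi,\qquad H=2\log\frac{2nK}\varepsilon>4.
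$$

On heavy triples, $\pi_1\ge\varepsilon/(4n^2K^2)\ge e^{-H}$. Also

$$
n\,\mathrm{KL}(\rho\Vert\pi_1)\le\log(2/\varepsilon)+1\le H/2.
$$

The map $\pi\mapsto\pi^\circ$ is a Markov kernel. Hence $r=\rho^\circ/\pi_1^\circ$ satisfies $r\le e^H$, and $n\,\mathrm{KL}(\rho^\circ\Vert\pi_1^\circ)\le H/2$.

For $0\le r\le e^H$,

$$
r^{1+1/H}-1-(1+1/H)(r-1)\le\frac4H\,(r\log r-r+1).
$$

Indeed, both sides vanish to first order at $r=1$, and their second derivatives are ordered because $(1+1/H)e\le4$. Integrating against $\pi_1^\circ$ gives $\mathbb E_{\rho^\circ}r^{1/H}\le1+2/n$. By Markov's inequality,

$$
(\rho^\circ)^{\otimes n}\Big\{\sum_i\log r(z_i)>t\Big\}\le e^{2-t/H}.\tag{4}
$$

*Step 2: a short cycle.* Let $L=|\mathcal A|$. Draw $y$ and a simple cycle, of length $l\le L$, from the cycle decomposition of $\rho$. Start at a uniform vertex, go around the cycle $\lfloor L/l\rfloor$ times, and stay put for the rest of the $L$ steps. Then apply a uniform cyclic shift to this closed walk.

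Each step is a uniform edge of the cycle with probability $q=l\lfloor L/l\rfloor/L\ge1/2$. Otherwise it repeats a uniform vertex. With probability $1-1/(2q)$, replace the walk by a constant walk at a uniform vertex. The result is a random vector with $(Y,W_j,W_{j+1})\sim\rho^\circ$ for all $j$ modulo $L$.

*Step 3: contradiction.* Apply Lemma 9 to the class $\Pi^\circ$ with $t=H(2+\log2L)$. By (4), $\delta\ge e^{-t}/(2L)$. Since $H>4$ and $\log 2L\ge\log4$,

$$
\log\frac1\delta\le H(2+\log2L)+\log2L<3H\log2L .
$$

This contradicts the hypothesis. ∎

**Proof of Proposition 4.** Let $\rho_*$ be uniform on the $k+1$ edges of the cycle $0\to b\to\dots\to1\to0$. Let $\pi_*$ give mass $(b-\gamma)/(1+b)$ to the edge $1\to0$ and spread the remainder equally over the other edges.

Then $\rho_*\in\mathcal S_{\mathsf{WO}}$, and $\pi_*$ satisfies both constraints defining $\Pi$ with equality. So $E_{\mathsf{WO}}(0)\le\mathrm{KL}(\rho_*\Vert\pi_*)$, which is the stated value.

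For the reverse bound we use Bennett's argument. Fix $t>0$. Let $P$ be the quadratic that agrees with $e^{-t\Delta}$ at $\Delta=-1$ and is tangent to it at $\Delta=b$. Since the third derivative of $e^{-t\Delta}$ is negative, $e^{-t\Delta}\le P(\Delta)$ for $\Delta\ge-1$. The leading coefficient of $P$ is positive by convexity. Its linear coefficient is negative because $P'(b)<0$. Thus, for all $\pi\in\Pi$,

$$
\mathbb E_\pi e^{-t\Delta}\le\mathbb E_{\pi}P(\Delta)\le\mathbb E_{\pi_*}P(\Delta)=\mathbb E_{\pi_*}e^{-t\Delta}.
$$

If $\mathbb E_\rho\Delta\le0$, the variational formula for relative entropy gives $\mathrm{KL}(\rho\Vert\pi)\ge-\log\mathbb E_{\pi_*}e^{-t\Delta}$. The supremum over $t$ is the stated value, because the law on $\{-1,b\}$ with mass $b/(1+b)$ at $-1$ has mean zero. Since $E_{\mathsf{AN}}\le E_{\mathsf{WO}}$, both equalities follow.

Finally, let $\gamma=b-b^3$. The stated expansion of the binary relative entropy is immediate. Every $\pi\in\Pi$ has $\mathbb E_\pi(\Delta-b)^2\le b^3+b^4$, and hence $\pi(\Delta\le0)\le b+b^2$. Every exchangeable $\rho$ has $\rho(\Delta\le0)\ge1/2$. By data processing,

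$$
E_{\mathsf{PW}}(0)\ge\mathrm{kl}\big(\tfrac12\,\Vert\, b+b^2\big)=\big(\tfrac12-o(1)\big)\log k.\qquad∎
$$

**Proof of Theorem 5.** Let $\lambda<E^*$. Draw an arc from $\nu$ to $\nu'$ whenever some $\rho$ with $(\rho_{ya},\rho_{ya'})=(\nu,\nu')$ satisfies $\mathrm{KL}(\rho\Vert\pi)\le\lambda$ for some $\pi\in\Pi$. By the definition of $E^*$, this directed graph has no cycles.

Order the finitely many empirical laws of $n$ points in $\mathcal Y\times\mathcal A$ so that every arc leads from a better law to a strictly worse one. Rank acts accordingly, placing last those whose sample values are not all in $\mathcal A$. An error forces $\mathrm{KL}(\hat\rho\Vert\pi)>\lambda$, so (2) gives the upper bound.

For the lower bound, take a loop of length $L$ with $\lambda'=\max_j\mathrm{KL}(\rho_j\Vert\pi_j)<\infty$. Its marginals match, so there is a random vector $(Y,W_0,\dots,W_L)$, Markov given $Y$, with $(Y,W_j,W_{j+1})\sim\rho_j$. The law $\sigma$ of $(Y,W_0,W_L)$ lies in $\mathcal S_{\mathsf{WO}}$.

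Draw $Y$ and a cycle from the cycle decomposition of $\sigma$. Follow the cycle for $k=|\mathcal A|!$ steps from a uniform vertex. This gives a closed walk $Z_0,\dots,Z_{k-1}$ with $(Y,Z_i,Z_{i+1})\sim\sigma$ for all $i$ modulo $k$.

Between $Z_i$ and $Z_{i+1}$, insert a draw of $(W_1,\dots,W_{L-1})$ conditional on $(Y,W_0,W_L)=(Y,Z_i,Z_{i+1})$. The resulting closed walk has length $kL$. Together with $Y$, its $j$th step has law $\rho_{j\bmod L}$.

Apply Lemma 9 with $t=n(\lambda'+\eta)$ for any $\eta>0$. By the law of large numbers, $e_n(1)\ge e^{-n(\lambda'+\eta)}/(2kL)$ for all large $n$. Letting $\eta\to0$ and taking the infimum over loops completes the proof. ∎
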